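# Noise Removal through Wavelet Shrinkage: An Exact Error Formula and a Short Proof of the Besov Space Estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main estimate of Chambolle, DeVore, Lee, and Lucier for wavelet shrinkage. The setting is theirs: the wavelets are orthonormal, the pixel noise is i.i.d. Gaussian with mean zero, and the image lies in $B_q^\alpha(L_q(I))$, $1/q=\alpha/2+1/2$, normed by its wavelet coefficients. The proof rests on an exact max–min formula for the error in one coefficient, which follows in two lines from the definition of shrinkage. It needs neither a division into large and small coefficients, as in the original proof, nor differentiation of the risk, as in the argument of Donoho and Johnstone. We recover the estimate and the resulting rate of convergence with smaller constants than in the original paper. The rate also holds for the unsampled image if that image is bounded, and, with other constants, for stable biorthogonal wavelets.

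## 1. Introduction

The aim of this paper is to simplify the proof of the main theorem of Chambolle, DeVore, Lee, and Lucier [2], which concerns the following procedure. An image $F$ on $I=[0,1]^2$ is observed at $2^{2m}$ pixels, each with an independent $N(0,\sigma_0^2)$ error. Without noise, the data would determine a projection $f_m$ of $F$. The noisy data are expanded in an orthonormal wavelet basis, in which the noise level is $\sigma:=2^{-m}\sigma_0$. Each coefficient is then shrunk toward zero by $\lambda=a\sigma$, and the result is called $\tilde f_m$.

Let $\alpha>0$, and put
$$
q:=\frac{2}{\alpha+1},\qquad \theta:=\frac{\alpha}{\alpha+1}=1-\frac q2 .
$$
Assume that $F\in B_q^\alpha(L_q(I))$, and write $\|F\|$ for the $\ell_q$ norm of its wavelet coefficients. The main estimate of [2], inequality (30) there, states that for $a>0$
$$
E\|f_m-\tilde f_m\|_{L_2(I)}^2\le \sigma^{2-q}\|F\|^q\,(2a^{2-q}+a^{-q})+\sigma_0^2R(a), \tag{1}
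$$
where
$$
R(a):=2\int_a^\infty (x-a)^2P(x)\,dx,\qquad P(x):=\frac{e^{-x^2/2}}{\sqrt{2\pi}}.
$$
Under the same assumptions we prove, for all $a\ge0$, that
$$
E\|f_m-\tilde f_m\|_{L_2(I)}^2\le \sigma^{2-q}\|F\|^q\,(1+a^2)^{\theta}+\sigma_0^2R(a). \tag{2}
$$
This implies (1), because $(1+a^2)^\theta\le a^{-q}(1+a^2)=a^{2-q}+a^{-q}$.

The rate of noise removal follows from (2). Write $x_+:=\max(x,0)$. For $F\neq0$, choose $a\ge0$ by
$$
a^2=\Bigl((2-q)\ln 2^{2m}-2q\ln\frac{\|F\|}{\sigma_0}\Bigr)_+ , \tag{3}
$$
which is the choice made in [2] whenever the expression in parentheses is positive. If $\sigma_0\le\|F\|$, then
$$
E\|f_m-\tilde f_m\|_{L_2(I)}^2\le\Bigl(\frac{\sigma_0^2}{2^{2m}}\Bigr)^{\theta}\|F\|^{q}\Bigl[\bigl(2\theta\ln2^{2m}\bigr)^{\theta}+2\Bigr]. \tag{4}
$$
The bound in [2] has an extra factor of 2 on the logarithmic term and requires $a\ge(4/\sqrt{2\pi})^{1/3}$. If $F$ is bounded and the wavelets have the usual localization, (9) below, then we also have, for every $a\ge0$,
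$$
E\|F-\tilde f_m\|_{L_2(I)}^2\le E\|f_m-\tilde f_m\|_{L_2(I)}^2+\bigl(C_02^{-m}\|F\|_{L_\infty(I)}\bigr)^{2\theta}\|F\|^q . \tag{5}
$$

The proof rests on one identity. Let $s_\lambda$ denote shrinkage by $\lambda\ge0$. For all real $t$ and $\epsilon$,
$$
|s_\lambda(t+\epsilon)-t|=\max\Bigl\{(|\epsilon|-\lambda)_+,\ \min\bigl(|t|,\,(\lambda-\epsilon\operatorname{sgn}t)_+\bigr)\Bigr\}. \tag{6}
$$
The first entry of the maximum gives the second term of (2), and the second entry gives the first term.

The simplest earlier route to (1) that we know comes from the work of Donoho and Johnstone [4], [5], [6]; see [8, Chapter 8]. For $\epsilon\sim N(0,\sigma^2)$, it passes through the inequality
$$
r(t):=E\bigl(s_\lambda(t+\epsilon)-t\bigr)^2\le r(0)+\min(t^2,\lambda^2+\sigma^2). \tag{7}
$$
One writes $r(t)$ as a sum of three integrals and differentiates it to obtain $r'(t)=2t\Pr(|t+\epsilon|\le\lambda)$. Integrating this formula gives the bound with $t^2$. The other bound comes from monotonicity and the limit of $r$ at infinity. A minimum is then bounded by a geometric mean, a standard step that we also use. Thus (7) is theirs, and we do not claim that its consequence (2) is new. Our contribution is to replace the analysis of $r$ by the algebraic identity (6), from which both halves of (7) can be read at once.

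Pointwise estimates have also been used before. In [2, (26)] the error is bounded separately for $t>\lambda$, $|t|\le\lambda$, and $t<-\lambda$. The large coefficients are then counted, and the small ones are summed, by two results on compression. Jiang and Zhang [7, Lemma 3] bound the error by $\max\{|t|,(|\epsilon|-\lambda)_+\}$, as a special case of a result for more general threshold functions, and give a separate bound for its second moment. These are the closest predecessors of (6), which merges the pointwise estimates into one equality. Our starting point, that $s_\lambda(y)$ is the median of $y-\lambda$, $0$, and $y+\lambda$, is folklore. We have not seen (6) stated elsewhere, although so elementary a formula may well have been noticed.

Section 2 fixes the notation and the noise model. Section 3 contains the whole proof of (6) and (2). In Section 4 we derive (4) and (5), and in Section 5 we treat biorthogonal wavelets. Appendix I shows that (2) is nearly attained when $a$ is large. Appendix II recalls the variational description of shrinkage. The proofs use no result of the papers cited.

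## 2. Wavelets, Smoothness, and Noise

We use the model of [2]. Let $\{\psi_\nu\}$ be a real orthonormal wavelet basis of $L_2(I)$. The index $\nu$ records position, type, and dyadic level, and we denote the level by $|\nu|\ge0$. The coarsest scaling functions are included in level zero. We fix $m\ge1$. There are $2^{2m}$ wavelets with $|\nu|<m$, and they span the same space as the orthonormal scaling functions $\{\phi_{j,m}\}_j$.

With $c_\nu:=\langle F,\psi_\nu\rangle$, we set
$$
f_m:=\sum_{|\nu|<m}c_\nu\psi_\nu,\qquad \|F\|:=\Bigl(\sum_\nu|c_\nu|^q\Bigr)^{1/q}. \tag{8}
$$
For sufficiently regular wavelets, $\|F\|$ is equivalent to the usual (quasi-)norm of $B_q^\alpha(L_q(I))$. As in [2], all constants refer to the sequence norm (8), so we need only that it is finite. For (5) alone we assume that
$$
\|\psi_\nu\|_{L_1(I)}\le C_02^{-|\nu|}. \tag{9}
$$
By the Cauchy–Schwarz inequality, this holds if the support of $\psi_\nu$ has area at most $C_0^22^{-2|\nu|}$, as it does for compactly supported wavelets.

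The pixel errors $\eta_j$ are i.i.d. $N(0,\sigma_0^2)$ with $\sigma_0>0$, and the noisy image is
$$
f_m+2^{-m}\sum_j\eta_j\phi_{j,m}=\sum_{|\nu|<m}(c_\nu+\epsilon_\nu)\psi_\nu .
$$
The change of basis is orthogonal, so each $\epsilon_\nu$ is $N(0,\sigma^2)$.

The shrinkage function $s_\lambda(y)$ equals $y-\lambda$ for $y>\lambda$, zero for $|y|\le\lambda$, and $y+\lambda$ for $y<-\lambda$. In other words, it is the odd function
$$
s_\lambda(y)=\max\{y-\lambda,\ \min(0,y+\lambda)\}. \tag{10}
$$
The denoised image is $\tilde f_m:=\sum_{|\nu|<m}s_\lambda(c_\nu+\epsilon_\nu)\psi_\nu$.

## 3. Error of Wavelet Shrinkage

Let $e:=s_\lambda(t+\epsilon)-t$. By (10) and the oddness of $s_\lambda$,
$$
\begin{aligned}
e&=\max\{\ \ \epsilon-\lambda,\ \min(-t,\lambda+\epsilon)\},\\
-e&=\max\{-\epsilon-\lambda,\ \min(\ \ t,\lambda-\epsilon)\}.
\end{aligned}
$$
Hence $|e|=\max(e,-e,0)$ is the largest of the positive parts of these four entries. The two on the left give $(|\epsilon|-\lambda)_+$. Of the two minima, the one containing $-|t|$ has positive part zero, and the other gives $\min(|t|,(\lambda-\epsilon\operatorname{sgn}t)_+)$. This proves (6).

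Now let $\epsilon$ have mean zero and variance $\sigma^2$, so that $E(\lambda\pm\epsilon)^2=\lambda^2+\sigma^2$. We square (6), bound the maximum by the sum, and take expectations. Since $\min(u,v)\le u^{q/2}v^{\theta}$ for $u,v\ge0$, we get
$$
\begin{aligned}
Ee^2&\le E(|\epsilon|-\lambda)_+^2+\min(t^2,\lambda^2+\sigma^2)\\
&\le E(|\epsilon|-\lambda)_+^2+|t|^q(\lambda^2+\sigma^2)^{\theta}.
\end{aligned} \tag{11}
$$
For Gaussian $\epsilon$ and $\lambda=a\sigma$, the first term is $\sigma^2R(a)$ by the definition of $R$. Summing over the $2^{2m}$ coefficients, with Parseval's identity, gives
$$
E\|f_m-\tilde f_m\|_{L_2(I)}^2\le 2^{2m}\sigma^2R(a)+\sigma^{2\theta}(1+a^2)^\theta\sum_{|\nu|<m}|c_\nu|^q .
$$
Since $2^{2m}\sigma^2=\sigma_0^2$ and $2\theta=2-q$, this proves (2), and with it (1).

We did not use independence of the $\epsilon_\nu$. Moreover, (11) holds for any noise with mean zero and variance $\sigma^2$, whether or not it is symmetric or has a density. For a detailed study of thresholding with non-Gaussian noise, see Averkamp and Houdré [1].

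## 4. Rate of Noise Removal

The substitution $x=a+u$ gives
$$
R(a)=2P(a)\int_0^\infty u^2e^{-au}e^{-u^2/2}\,du .
$$
Dropping one exponential factor or the other, we find
$$
R(a)\le e^{-a^2/2}\quad(a\ge0),\qquad R(a)\le\frac{4P(a)}{a^3}\quad(a>0). \tag{12}
$$
The second bound is (31) of [2], obtained there for $a>1$ by computer algebra. We need only the first.

Put $D:=\sigma^{2-q}\|F\|^q=(\sigma_0^2/2^{2m})^\theta\|F\|^q$. The choice (3) is $a^2=(2\ln(\sigma_0^2/D))_+$, so $\sigma_0^2e^{-a^2/2}\le D$. From (2), (12), and $(1+a^2)^\theta\le1+a^{2\theta}$, we obtain
$$
E\|f_m-\tilde f_m\|_{L_2(I)}^2\le D\,(a^{2\theta}+2). \tag{13}
$$
This holds for every $m\ge1$ and every $F\ne0$ with $\|F\|<\infty$. If $\sigma_0\le\|F\|$, then (3) gives $a^2\le2\theta\ln2^{2m}$, and (4) follows.

Finally, suppose that $F$ is bounded and that (9) holds. Then $|c_\nu|\le C_02^{-m}\|F\|_{L_\infty(I)}$ for $|\nu|\ge m$, so
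$$
\|F-f_m\|_{L_2(I)}^2=\sum_{|\nu|\ge m}|c_\nu|^{2-q}|c_\nu|^q\le\bigl(C_02^{-m}\|F\|_{L_\infty(I)}\bigr)^{2\theta}\|F\|^q . \tag{14}
$$
Because $F-f_m$ is orthogonal to $f_m-\tilde f_m$, this proves (5). The term (14) is of order $2^{-2m\theta}$, so $\tilde f_m$ approximates $F$ at the rate given in (4).

## 5. Noise Removal with Biorthogonal Wavelets

Now let $\{\psi_\nu\}$ be a Riesz basis with dual basis $\{\tilde\psi_\nu\}$, and put $c_\nu:=\langle F,\tilde\psi_\nu\rangle$. We keep the remaining definitions of Section 2, and we still assume that the $\phi_{j,m}$ span the same space as the $2^{2m}$ wavelets with $|\nu|<m$. In place of orthonormality, we assume that
$$
A\|d\|_{\ell_2}\le\Bigl\|\sum_\nu d_\nu\psi_\nu\Bigr\|_{L_2(I)}\le B\|d\|_{\ell_2},\qquad
\Bigl\|\sum_jb_j\phi_{j,m}\Bigr\|_{L_2(I)}\le B'\|b\|_{\ell_2}, \tag{15}
$$
with positive constants independent of $m$. The reduction that follows is the one used in [2, Section 9], where it is credited to Donoho [3].

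By (15), the matrix that takes scaling coefficients to wavelet coefficients has norm at most $\kappa:=B'/A$. Each of its rows therefore has length at most $\kappa$, and each $\epsilon_\nu$ is a centered Gaussian variable with standard deviation at most $\kappa\sigma$. For such variables, the right side of (11) increases with the standard deviation.

We take $\lambda=a\kappa\sigma$, sum (11) as before, and use (15) in place of Parseval's identity. It follows that (2), (4), and (13) hold with their right sides multiplied by $B^2$, provided that $\sigma_0$ is replaced by $\kappa\sigma_0$ throughout. This replacement applies also to $\sigma$, to (3), and to the hypothesis of (4).

If $F$ is bounded and the dual wavelets satisfy (9), then the bound on $\sum_{|\nu|\ge m}c_\nu^2$ in (14) is unchanged. Applying (15) to the coefficients of $F-\tilde f_m$ shows that $E\|F-\tilde f_m\|_{L_2(I)}^2$ obeys the same estimates, with $B^2$ times the right side of (14) added.

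## Appendix I

Here we use (6) to show that little is lost in (2) for large $a$. The example, whose nonzero coefficients lie at the threshold, is modeled on the least favorable signals of [5].

Let the wavelets be orthonormal, let $a\ge1$, and put $M:=2^{2m}$. Take $N$ of the coefficients with $|\nu|<m$ equal to $\lambda=a\sigma$, and all other coefficients zero. For $t=\lambda$, formula (6) gives
$$
e^2\ge(\lambda-\epsilon_+)_+^2\ge\lambda^2-2\lambda\epsilon_+ .
$$
Since $2E\epsilon_+=\sigma\sqrt{2/\pi}\le\sigma$, we have $Ee^2\ge\sigma^2(a^2-a)$. For $t=0$ we have $Ee^2=\sigma^2R(a)$. Thus the left side of (2) is at least
$$
\sigma^2\bigl[N(a^2-a)+(M-N)R(a)\bigr].
$$
Because $\|F\|^q=N\lambda^q$ and $R(a)\le1$, the right side of (2) is at most
$$
\sigma^2\bigl[N(a^2+2)+(M-N)R(a)\bigr].
$$
The ratio of the two sides is therefore at least $(a^2-a)/(a^2+2)$. This tends to one as $a\to\infty$, uniformly in $\alpha$, $m$, and $N$.

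## Appendix II

It is also shown in [2] that, for orthonormal wavelets, $f\in L_2(I)$, and $\lambda>0$, shrinking the coefficients of $f$ by $\lambda$ minimizes
$$
\|f-g\|_{L_2(I)}^2+2\lambda\|g\|_{B_1^1(L_1(I))},
$$
where the last norm is the $\ell_1$ norm of the wavelet coefficients of $g$. We did not need this fact, but we include the standard argument for completeness.

Let $s:=s_\lambda(y)$ and $p:=y-s$. Then $|p|\le\lambda$ and $ps=\lambda|s|$, so for every real $d$,
$$
\bigl[(y-d)^2+2\lambda|d|\bigr]-\bigl[(y-s)^2+2\lambda|s|\bigr]=(d-s)^2+2(\lambda|d|-pd)\ge(d-s)^2 .
$$
Only finitely many coefficients of $f$ survive shrinkage, so the functional is finite at the shrunken function. Summing over the coefficients shows that this function is the unique minimizer.

## References

[1] R. Averkamp and C. Houdré, *Wavelet thresholding for non-necessarily Gaussian noise: idealism*, Ann. Statist., 31 (2003), pp. 110–151.

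[2] A. Chambolle, R. A. DeVore, N.-Y. Lee, and B. J. Lucier, *Nonlinear wavelet image processing: Variational problems, compression, and noise removal through wavelet shrinkage*, IEEE Trans. Image Processing, 7 (1998), pp. 319–335. Section and equation numbers refer to the authors' longer version.

[3] D. Donoho, *Nonlinear solution of linear inverse problems by wavelet-vaguelette decomposition*, Appl. Comput. Harmon. Anal., 2 (1995), pp. 101–126.

[4] D. Donoho and I. Johnstone, *Ideal spatial adaptation by wavelet shrinkage*, Biometrika, 81 (1994), pp. 425–455.

[5] ———, *Minimax risk over $\ell_p$-balls for $\ell_q$-error*, Probab. Theory Related Fields, 99 (1994), pp. 277–303.

[6] ———, *Neo-classical minimax problems, thresholding and adaptive function estimation*, Bernoulli, 2 (1996), pp. 39–62.

[7] W. Jiang and C.-H. Zhang, *Adaptive threshold estimation by FDR*, arXiv:1312.7840.

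[8] I. M. Johnstone, *Gaussian Estimation: Sequence and Wavelet Models*, book manuscript, Stanford University.
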